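\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{restated}{Restated}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Why One Pair Suffices: A Short Proof of the Divergence Criterion for Unlearning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient-based unlearning descends on the data to be kept and ascends on the data to be removed. Chang and Khanna (2026) showed that its linearization diverges in mean square once the top eigenvalue of a mixed Hessian passes a threshold set by data coherence. We prove their criterion with two uses of the Cauchy--Schwarz inequality, each along a single eigenvector. The first finds one retain--forget pair with large curvature. The second shows that the sampling noise of this pair makes one coordinate of the iterate grow. If $\rho$ is the ratio of the eigenvalue to the threshold, we obtain $\E\|w_k\|^2\ge\rho^{2k}$. The criterion was stated for $\rho\ge1$, although the original argument gives divergence only for $\rho>1$. We also settle $\rho=1$. The criterion holds there unless the batch size and the two set sizes satisfy one explicit equation, and in that exceptional case we give a counterexample.
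\end{abstract}

\section{Introduction}

Machine unlearning asks for a cheap way to remove the influence of chosen samples from a trained model. A common method starts at the trained weights and combines descent on a retain set with ascent on a forget set \citep{kurmanji2023}. Whether this process leaves the original minimum is a question of linear stability. The main theorem of \citet[Theorem~3.6]{ck2026} gives a sufficient condition for escape in terms of a coherence measure of the per-sample Hessians.

Their proof bounds the second moment below by a matrix recurrence and expands the recurrence into products of $k$ Hessians, indexed by words in a two-letter alphabet. It passes through Frobenius norms, Schatten norms and traces, regroups the words into powers of mixed Hessians, and then compares traces of powers with those of the coherence matrix. We show that a single step of the dynamics already contains the result.

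\noindent\textbf{Our approach.} The hypothesis of the criterion forces one retain sample and one forget sample to have, after scaling, a combined Hessian with an eigenvalue $\lambda\ge\sqrt2$. We project the iterate onto the corresponding eigenvector $v$. The randomness in whether these two samples enter the batch is enough to give
\[
\E(v^Tw_{k+1})^2\;\ge\;\tfrac12\lambda^2\,\E(v^Tw_k)^2 .
\]
Iterating this scalar inequality proves divergence above the threshold. No matrix recurrence or $k$-fold product of Hessians appears.

\noindent\textbf{Contributions.} (1) To answer \emph{why does the criterion hold?}, we give a self-contained proof from two lemmas, each proved in one display. It replaces the earlier lower bound $\rho^{2k}/(d^5n_rn_f)$ by $\rho^{2k}$. (2) To answer \emph{what happens exactly at the threshold?}, we use the same two lemmas to prove divergence there outside an explicit exceptional set of parameters. (3) To answer \emph{can the exception be removed?}, we give a counterexample for every exceptional choice of parameters. Thus the criterion is proved for all parameters at which it is true. The examples also show that its constant $\sqrt2$ cannot be lowered in general.

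\section{Related Work}

\textbf{Linear stability.} Mean-square stability of SGD near a minimum was studied by \citet{wu2018}. \citet{ma2021} described it through the $d^2\times d^2$ operator $\E[J\otimes J]$ of the random update $J$. \citet{mulayoff2024} derived the exact step-size threshold, and obtained simpler necessary conditions by testing a quadratic form in a fixed direction. Our treatment of the case $\rho=1$ uses a test of that kind. \citet{dexter2024} introduced Hessian coherence and the divergence criterion for a single dataset, which \citet{ck2025} carried over to sharpness-aware minimization.

\noindent\textbf{Stability of unlearning.} The closest work is \citet{ck2026}. The model, the coherence measure for two sets, and the criterion are theirs, and theirs is the only earlier proof of the criterion that we know. We use none of their lemmas. Their separate results on memorization in convolutional networks are outside our scope.

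\noindent\textbf{Matrix inequalities.} Both of our lemmas have antecedents. Lemma~\ref{lem:pair} is a Frobenius-norm version of an estimate for sums of positive operators, due to \citet{kittaneh2002} for two summands and extended to finite sums by \citet{popovici2006}. It is also implicit in the trace estimates of \citet{ck2026}. An asymptotic form of Lemma~\ref{lem:growth} follows from the formula for the outer spectral radius in \citet[Theorem~1.1]{pascoe2019}. We prove both lemmas directly. Our contribution is the reduction of the criterion to these two facts, together with the analysis of equality.

\section{Theory}

\subsection{Background}

\textbf{Unlearning update rule.} Let $\cR$ and $\cF$ be disjoint retain and forget sets, of sizes $n_r$ and $n_f$. Each sample $i$ has a positive semidefinite (PSD) Hessian $H_i\in\mathbb{R}^{d\times d}$. Fix a learning rate $\eta>0$, a weight $\alpha\in[0,1]$ and a batch size $1\le B\le\min(n_r,n_f)$. The linearized dynamics of \citet{ck2026} are
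\begin{equation}\label{eq:update}
w_{k+1}=J_kw_k,\qquad
J_k=I-\frac{\eta(1-\alpha)}{B}\sum_{i\in\cR}x_{i,k}H_i+\frac{\eta\alpha}{B}\sum_{i\in\cF}x_{i,k}H_i .
\end{equation}
Here $w_0\sim\mathcal N(0,I)$, and $x_{i,k}$ is Bernoulli with mean $B/n_r$ for $i\in\cR$ and mean $B/n_f$ for $i\in\cF$. All of these variables are independent. The process \emph{diverges} if $\E\|w_k\|^2\to\infty$.

\noindent\textbf{Mean and variance of one step.} The random coefficient of $H_i$ in \eqref{eq:update} has variance $C_r$ for $i\in\cR$ and $C_f$ for $i\in\cF$, where
\[
\sqrt{C_r}=\frac{\eta(1-\alpha)}{n_r}\sqrt{\frac{n_r}{B}-1},\qquad
\sqrt{C_f}=\frac{\eta\alpha}{n_f}\sqrt{\frac{n_f}{B}-1}.
\]
Define symmetric matrices indexed by $\mathcal I=\{0\}\cup\cR\cup\cF$:
\[
K_0=\E J_k=I-\frac{\eta(1-\alpha)}{n_r}\sum_{i\in\cR}H_i+\frac{\eta\alpha}{n_f}\sum_{i\in\cF}H_i,
\qquad
K_i=\begin{cases}\sqrt{C_r}\,H_i,& i\in\cR,\\ \sqrt{C_f}\,H_i,& i\in\cF.\end{cases}
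\]
A second moment is the squared mean plus the variance, and variances of independent terms add. Hence, for fixed vectors $v$ and $w$,
\begin{equation}\label{eq:moment}
\E(v^TJ_kw)^2=\sum_{i\in\mathcal I}(v^TK_iw)^2 .
\end{equation}

\subsection{Coherence Measures for Unlearning}

\begin{definition}[Mix-Hessian and coherence, \citealp{ck2026}]
For pairs $p=(r,f)$ and $q$ in $\cR\times\cF$, set
\[
D_p=\frac{K_r+K_f}{\sqrt{C_r}+\sqrt{C_f}},\qquad
D=\frac1{n_rn_f}\sum_pD_p,\qquad
S_{pq}=\|D_p^{1/2}D_q^{1/2}\|_F,\qquad
\sigma=\frac{\lmax(S)}{\max_p\lmax(D_p)} .
\]
\end{definition}

We assume that $C_r+C_f>0$ and that some $D_p$ is nonzero, since otherwise these quantities are undefined. The hypothesis of the criterion of \citet{ck2026} is
\begin{equation}\label{eq:cond}
\lmax(D)\;\ge\;\frac{\sqrt2\,\sigma}{\eta\Big((1-\alpha)\,n_f\sqrt{\frac{n_r}{B}-1}+\alpha\,n_r\sqrt{\frac{n_f}{B}-1}\Big)} .
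\end{equation}
The denominator equals $n_rn_f(\sqrt{C_r}+\sqrt{C_f})$. Let $\rho$ be the left side of \eqref{eq:cond} divided by the right side, so that \eqref{eq:cond} reads $\rho\ge1$. Substituting the definition of $\sigma$ gives
\begin{equation}\label{eq:rho}
\sqrt2\,\rho=\frac{n_rn_f\lmax(D)}{\lmax(S)}\;\max_{r\in\cR,\,f\in\cF}\lmax(K_r+K_f).
\end{equation}

\begin{definition}[Exceptional parameters]
The parameters are \emph{exceptional} if $0<\alpha<1$, $B<\min(n_r,n_f)$, and
\begin{equation}\label{eq:exc}
\sqrt{\frac{B}{n_r-B}}-\sqrt{\frac{B}{n_f-B}}=\sqrt2 .
\end{equation}
\end{definition}

Equation \eqref{eq:exc} forces both $n_f>n_r$ and $B>2n_r/3$. It does have integer solutions, such as $(B,n_r,n_f)=(8,9,12)$.

\subsection{Linear Stability Analysis of Unlearning}

We start with the two lemmas. All proofs are given in full in Appendix~\ref{app}.

\begin{lemma}[One pair has large curvature]\label{lem:pair}
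We have $n_rn_f\lmax(D)\le\lmax(S)$. Consequently some $r\in\cR$ and $f\in\cF$ satisfy $\lmax(K_r+K_f)\ge\sqrt2\,\rho$.
\end{lemma}

\begin{lemma}[Growth along one eigenvector]\label{lem:growth}
Let $z\in\mathbb{R}^{\mathcal I}$ be a unit vector, and let $\lambda$ be an eigenvalue of $\sum_iz_iK_i$. Then $\E\|w_k\|^2\ge\lambda^{2k}$ for all $k\ge1$.
\end{lemma}

\noindent\textit{Discussion.} Lemma~\ref{lem:pair} is the only place where coherence is used, and it involves no randomness. Lemma~\ref{lem:growth} is the only place where the dynamics are iterated. Giving $z$ equal weight on the two samples from Lemma~\ref{lem:pair} yields the first part of the main theorem.

\begin{theorem}[Divergence criterion]\label{thm:div}
For the dynamics \eqref{eq:update}:
\begin{enumerate}
\item $\E\|w_k\|^2\ge\rho^{2k}$ for all $k$. In particular, the process diverges whenever \eqref{eq:cond} is strict.
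\item If \eqref{eq:cond} holds with equality and the parameters are not exceptional, then $\E\|w_k\|^2$ still grows exponentially.
\end{enumerate}
\end{theorem}

So the criterion holds exactly as \citet{ck2026} state it, equality included, for all non-exceptional parameters. This covers every case with $n_f\le n_r$ or $B\le2n_r/3$. The next result shows that the one remaining case cannot be proved.

\begin{theorem}[The exception is necessary]\label{thm:exc}
For any exceptional parameters and any $t\in(0,1]$, there are PSD Hessians in dimension $d=1$ with
\[
\rho=t\qquad\text{and}\qquad \E\|w_k\|^2=\big(t^2+(1-t)^2\big)^k .
\]
\end{theorem}

At $t=1$, condition \eqref{eq:cond} holds and the second moment is constant. For $t<1$ the second moment tends to zero, so no smaller universal constant can replace $\sqrt2$ in \eqref{eq:cond}.

\citet{ck2026} accompany their criterion with a family of convergent instances. For completeness we record that their construction can be read off from \eqref{eq:moment} as well. Write $C_r'=\sqrt{C_r}/(\sqrt{C_r}+\sqrt{C_f})$.

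\begin{theorem}[Convergent instances, after \citealp{ck2026}]\label{thm:conv}
Let $C_r>0$, let $s=mn_f$ with $m\in\{1,\dots,n_r\}$, and let
\begin{equation}\label{eq:conv}
0<\lambda<\frac{2\,C_r'\,s}{\eta(1-\alpha)\big(s+n_f(\frac{n_r}{B}-1)\big)} .
\end{equation}
Then there are PSD Hessians with $\lmax(D)=\lambda$, $\sigma=s$ and $\E\|w_k\|^2\to0$.
\end{theorem}

The constant in \eqref{eq:conv} is the one to which the calculation in their appendix leads. Their displayed Theorem~3.7 instead has $1/C_r'$ in place of $C_r'/(1-\alpha)$. That version cannot hold for Hessians realizing the prescribed $\lambda$ and $\sigma$. Indeed, for $B<\min(n_r,n_f)$ its bound tends to infinity as $\alpha\to1$, while the threshold in \eqref{eq:cond} stays bounded.

\section{An Exact Example}

\textbf{Setup.} We check one instance of Theorem~\ref{thm:exc} directly from the definitions. Take $d=1$, $\eta=1$, $\alpha=\frac12$ and $(B,n_r,n_f)=(8,9,12)$. One retain sample has Hessian $36$, one forget sample has Hessian $24$, and all other Hessians vanish. Then
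\[
\sqrt{C_r}=\tfrac1{36\sqrt2},\quad \sqrt{C_f}=\tfrac1{24\sqrt2},\quad
D=\tfrac{14}5,\quad \max_pD_p=\tfrac{144}5,\quad \lmax(S)=\tfrac{1512}5,\quad \sigma=\tfrac{21}2 .
\]
Both sides of \eqref{eq:cond} equal $14/5$.

\noindent\textbf{No divergence at the threshold.} The update is $J_k=1-\frac94x+\frac32x'$, where $x$ and $x'$ are independent Bernoulli variables with means $8/9$ and $2/3$. Its law is as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
$(x,x')$ & $(1,1)$ & $(1,0)$ & $(0,1)$ & $(0,0)$\\
\midrule
Probability & $16/27$ & $8/27$ & $2/27$ & $1/27$\\
$J_k$ & $1/4$ & $-5/4$ & $5/2$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
Thus $\E J_k^2=(1+\frac{25}2+\frac{25}2+1)/27=1$, and $\E\|w_k\|^2=1$ for every $k$.

\section{Impact Statement}

This work simplifies a stability result for unlearning and determines exactly when its boundary case is valid. The proof shows that, above the coherence threshold, the sampling noise of a single retain--forget pair suffices for divergence. The conclusions concern second moments of the linearized dynamics and do not certify that any data have been erased.

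\appendix
\section{Appendix}\label{app}

\subsection{Proof of Lemma~\ref{lem:pair}}

\begin{restated}
$n_rn_f\lmax(D)\le\lmax(S)$, and some pair has $\lmax(K_r+K_f)\ge\sqrt2\,\rho$.
\end{restated}

\begin{proof}
Let $v$ be a unit eigenvector of $\sum_pD_p$ for its top eigenvalue $\mu=n_rn_f\lmax(D)>0$. Put $\xi_p=\|D_p^{1/2}v\|$, so that $\sum_p\xi_p^2=\mu$. By Cauchy--Schwarz,
\[
\mu^2=\Big\|\sum_pD_pv\Big\|^2
=\sum_{p,q}(D_p^{1/2}v)^T\big(D_p^{1/2}D_q^{1/2}\big)(D_q^{1/2}v)
\le\sum_{p,q}\xi_pS_{pq}\xi_q\le\lmax(S)\,\mu .
\]
Divide by $\mu$. The second claim now follows from \eqref{eq:rho}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:growth}}

\begin{restated}
If $\|z\|=1$ and $\lambda$ is an eigenvalue of $\sum_iz_iK_i$, then $\E\|w_k\|^2\ge\lambda^{2k}$.
\end{restated}

\begin{proof}
Let $v$ be a unit eigenvector of this symmetric matrix for $\lambda$. Since $J_k$ is independent of $w_k$, identity \eqref{eq:moment} and Cauchy--Schwarz give
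\[
\E\big[(v^Tw_{k+1})^2\,\big|\,w_k\big]=\sum_i(v^TK_iw_k)^2\ge\Big(\sum_iz_i\,v^TK_iw_k\Big)^2=\lambda^2(v^Tw_k)^2 .
\]
As $\E(v^Tw_0)^2=1$, we get $\E\|w_k\|^2\ge\E(v^Tw_k)^2\ge\lambda^{2k}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:div}}

\begin{restated}
(1) $\E\|w_k\|^2\ge\rho^{2k}$. (2) If $\rho=1$, then $\E\|w_k\|^2$ grows exponentially unless the parameters are exceptional.
\end{restated}

\begin{proof}
Let $(r,f)$ be the pair from Lemma~\ref{lem:pair}.

\textbf{First part.} The matrix $(K_r+K_f)/\sqrt2$ has an eigenvalue at least $\rho$. Apply Lemma~\ref{lem:growth} with $z_r=z_f=1/\sqrt2$ and all other entries zero.

\textbf{Second part.} Let $u$ be a unit top eigenvector of $K_r+K_f$, and put $y_i=u^TK_iu$ for $i\in\mathcal I$. Then $y_r+y_f\ge\sqrt2$, so
\[
\|y\|^2\ge y_r^2+y_f^2\ge\tfrac12(y_r+y_f)^2\ge1 .
\]
For $z=y/\|y\|$ we have $u^T(\sum_iz_iK_i)u=\|y\|$, so Lemma~\ref{lem:growth} gives $\E\|w_k\|^2\ge\|y\|^{2k}$. We are done unless $\|y\|=1$.

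In that case $y_r=y_f=1/\sqrt2$ and every other $y_i$ vanishes. Hence $C_r,C_f>0$, that is, $0<\alpha<1$ and $B<\min(n_r,n_f)$. Also $u^TH_iu=0$ for every sample other than $r$ and $f$. The definition of $K_0$ now gives
\begin{equation}\label{eq:y0}
0=y_0=1-\frac{\eta(1-\alpha)}{n_r\sqrt{2C_r}}+\frac{\eta\alpha}{n_f\sqrt{2C_f}}
=1-\frac1{\sqrt2}\left(\sqrt{\frac{B}{n_r-B}}-\sqrt{\frac{B}{n_f-B}}\right),
\end{equation}
which is \eqref{eq:exc}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exc}}

\begin{restated}
For exceptional parameters and $t\in(0,1]$, some scalar Hessians have $\rho=t$ and $\E\|w_k\|^2=(t^2+(1-t)^2)^k$.
\end{restated}

\begin{proof}
When $d=1$, the matrix $S_{pq}=\sqrt{D_pD_q}$ has rank one and the $J_k$ are independent scalars. Using \eqref{eq:moment},
\begin{equation}\label{eq:scalar}
\lmax(S)=\sum_pD_p=n_rn_fD,\qquad \E\|w_k\|^2=\Big(\sum_iK_i^2\Big)^k .
\end{equation}
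Fix one pair $(r,f)$. Set $H_r=t/\sqrt{2C_r}$ and $H_f=t/\sqrt{2C_f}$, and let all other Hessians vanish. Then $K_r=K_f=t/\sqrt2$, so \eqref{eq:rho} and \eqref{eq:scalar} give $\rho=t$. The calculation in \eqref{eq:y0}, together with \eqref{eq:exc}, gives $K_0=1-t$. Hence $\sum_iK_i^2=(1-t)^2+t^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}

\begin{restated}
Under \eqref{eq:conv}, with $s=mn_f$, some Hessians have $\lmax(D)=\lambda$, $\sigma=s$ and $\E\|w_k\|^2\to0$.
\end{restated}

\begin{proof}
Take $d=1$. Give $m$ retain samples the Hessian $\lambda n_r/(mC_r')$, and let all other Hessians vanish. Exactly $mn_f$ of the $D_p$ are nonzero, each equal to $\lambda n_r/m$. So $D=\lambda$, and $\sigma=mn_f=s$ by \eqref{eq:scalar}. With $t=\eta(1-\alpha)\lambda/C_r'$,
\[
\sum_iK_i^2=(1-t)^2+\frac{t^2}{m}\Big(\frac{n_r}{B}-1\Big).
\]
This is less than $1$ exactly when $0<t<2m/(m+\frac{n_r}{B}-1)$, which is \eqref{eq:conv}. Now apply \eqref{eq:scalar}.
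\end{proof}

\end{document}
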